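# Short Proofs for Inferentially-Private Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data holder wants to disclose a binary state while limiting what a Bayesian observer learns about a correlated finite secret. The prior is commonly known. Wang, Zheng, Lin, Fanti and Wu described the Blackwell-optimal disclosures under inferential privacy: they have a monotone geometric form and need at most $3n+1$ signals for $n$ secret values. For a binary secret, one explicit structure with at most four signals is optimal for every decision problem, and it is unique up to equivalence. We give short, mutually independent proofs of both results. The first rearranges each row of the structure into four intervals. The second compares two convex functions at two points. Both allow arbitrary standard Borel signal spaces. In both results, equivalence must permit merging signals that reveal the same value of the state.

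## 1 Introduction

Publishing one fact can expose another. A hospital that reports whether it is at capacity, for instance, also gives evidence about which conditions it is treating. *Inferential privacy* [4] limits such evidence: no release may change the odds between two values of the secret by more than a factor $e^\varepsilon$. Which releases are the most informative under this limit?

The setting has a state $Y\in\{0,1\}$, a secret $S$ with $n$ possible values, and a known prior $\mathbb P(S,Y)$. The data holder sees $(S,Y)$ and emits a signal $T$. Signals are compared by how informative they are about $Y$, in the Blackwell order. He, Sandomirskiy and Tamuz [2] solved the case $\varepsilon=0$, and Wang et al. [1] treated general $\varepsilon$.

This paper reproves the two theorems of [1]:

1. **Geometric characterization (Theorem 4.1).** For every $n$ and $\varepsilon\ge0$, an optimal structure has the "upper-left" form of [1, Lemmas 4.1–4.3] and is equivalent to one with at most $3n+1$ signals [1, Theorem 4.1]. In our proof, the number $3n+1$ counts the intervals left by three cuts per secret value.

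2. **Closed form for binary secrets (Theorem 5.1).** For $n=2$, an explicit structure with at most four signals dominates every private structure and is the only optimal one up to equivalence [1, Theorem 5.1]. Our proof rests on one linear inequality and does not use the characterization.

In both statements, signals that reveal the same value of $Y$ may be merged. Section 2.2 shows that this convention is necessary.

**Related work.** At $\varepsilon=0$ our rearrangement becomes the quantile construction of [2] and of Strack and Yang [3]. For $\varepsilon>0$ it combines that construction with the classical bathtub principle [11]. Columns with just two widths go back to the staircase mechanisms of Kairouz, Oh and Viswanath [5]. Reading privacy as a constraint on an event and its complement is the hypothesis-testing view of [5, 8].

Xu and Zhao [6, 7] describe the Blackwell frontier of private signals through extreme posteriors on the secret. This yields the two-width form, and they note that it can simplify the characterization in [1]. Their order measures information about the secret, or about the whole pair $(S,Y)$, whereas here only $Y$ counts. We know of no derivation of the upper-left property, the signal count or the binary formula along their route.

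**Relation to Wang et al. [1].** The theorems and the picture of colored cells are due to [1]. Their argument uses two signal-splitting constructions and then excludes several kinds of crossing block. For binary secrets it goes on to reduce to four signals and to solve the remaining optimization by cases. We replace the splittings and the comparison of columns by one rearrangement. A single perturbation, in the spirit of theirs, remains to order the rows. For binary secrets we bound an arbitrary signal directly, so no structural reduction is needed. We use no result of [1].

## 2 Problem Formulation

Write $p_s=\mathbb P(S=s)>0$, $q_s=\mathbb P(Y=1\mid S=s)$ and $\lambda=e^\varepsilon$. An *information structure* is a joint law of $(S,Y,T)$ with the given prior. We name it by its signal $T$, which takes values in a standard Borel space. Statements about individual signals are understood to hold almost surely.

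### 2.1 Privacy Metric

**Definition 2.1.** $T$ is *$\varepsilon$-inferentially private* ($\varepsilon$-IP) if
$$\mathbb P(T\in E\mid S=s)\le\lambda\,\mathbb P(T\in E\mid S=r)$$
for all secrets $s,r$ and all measurable sets $E$ of signals.

### 2.2 Informativeness and Utility

Let $Q=\mathbb P(Y=1\mid T)$ and $V_T(c)=\mathbb E(Q-c)_+$. Write $T'\succeq T$ if, as an experiment about $Y$, $T$ is a garbling of $T'$. We use the following classical result.

**Theorem 2.1** ([9]; [10, §3.A]). *The following are equivalent:*

1. *$T'\succeq T$;*
2. *$\mathbb Eu(Q')\ge\mathbb Eu(Q)$ for every convex $u:[0,1]\to\mathbb R$;*
3. *$V_{T'}\ge V_T$ on $[0,1]$.*

*Two signals dominate each other exactly when their posteriors have the same law.*

An $\varepsilon$-IP signal $T$ is *optimal* if every $\varepsilon$-IP signal $T'\succeq T$ also satisfies $T\succeq T'$. For any set $E$ of signals,
$$V_T(c)\ \ge\ \mathbb E\big[(Q-c)\mathbf 1_{T\in E}\big]=(1-c)\,\mathbb P(T\in E,Y=1)-c\,\mathbb P(T\in E,Y=0).\tag{1}$$
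Equality holds exactly when $\{Q>c\}\subseteq E\subseteq\{Q\ge c\}$ up to null sets.

A signal value is *revealing* if its posterior $Q$ is $0$ or $1$.

**Definition 2.2.** Two structures are *equivalent* if they coincide, up to labels, after we merge signals that have the same posteriors on both $Y$ and $S$, and merge signals that reveal the same value of $Y$.

The second kind of merge is performed in the proofs of [1], but is not listed in [1, Definition 4.2]. It cannot be dropped. Let $Y$ be independent of $S$, and let $R$ be an $\varepsilon$-IP signal, generated from $S$ alone, that induces more than $3n+1$ posteriors on $S$. Then $(Y,R)$ is optimal, and merges of the first kind never reduce the number of these posteriors.

## 3 Geometric Representation of Information Structures

Following [1], picture a row for each secret $s$ and a column for each signal $t$. The cell $(s,t)$ is *yellow* if $\mathbb P(Y=1\mid s,t)=1$ and *white* if this probability is $0$. Its relative width is
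$$w_s(t)=\mathbb P(S=s\mid T=t)/p_s.$$
For discrete $T$, this is proportional within each column to $\mathbb P(T=t\mid S=s)$. Put $L_t=\min_s w_s(t)$ and $H_t=\max_s w_s(t)$. Privacy says that $H_t\le\lambda L_t$.

**Cells as points of a trapezoid.** Let $\Delta=\{(a,b)\in\mathbb R_{\ge0}^2:1\le a+b\le\lambda\}$. We list its vertices in the order
$$\underbrace{(\lambda,0)}_{\text{wide yellow}},\quad\underbrace{(1,0)}_{\text{narrow yellow}},\quad\underbrace{(0,1)}_{\text{narrow white}},\quad\underbrace{(0,\lambda)}_{\text{wide white}}.\tag{2}$$
For an $\varepsilon$-IP signal $T$, define
$$\rho_t=\tfrac12\big(L_t+H_t/\lambda\big),\qquad \mu(dt)=\rho_t\,\mathbb P(T\in dt),\qquad v_s(t)=\frac{w_s(t)}{\rho_t}\big(\mathbb P(Y=1\mid s,t),\ \mathbb P(Y=0\mid s,t)\big).$$
Thus $v_s$ is the pair of $\mu$-densities of $\mathbb P(T\in\cdot\,,Y=1\mid s)$ and $\mathbb P(T\in\cdot\,,Y=0\mid s)$. We have $\rho_t\le L_t\le H_t\le\lambda\rho_t$, so $v_s(t)\in\Delta$. The two outer inequalities are strict unless $H_t=\lambda L_t$. Consequently:

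> **(V)** If $v_s(t)$ is a vertex of $\Delta$, then the cell $(s,t)$ is yellow or white, $H_t=\lambda L_t$, and $w_s(t)$ equals $H_t$ or $L_t$ according as the vertex is wide or narrow.

**Layouts.** A *row* for $s$ is a measurable map $(a_s,b_s):[0,\ell]\to\Delta$ with $\int a_s=q_s$ and $\int b_s=1-q_s$. A *layout* consists of one row for each $s$, all on the same interval. It defines a signal $X\in[0,\ell]$ by
$$\mathbb P(X\in dx,Y=1\mid s)=a_s(x)\,dx,\qquad\mathbb P(X\in dx,Y=0\mid s)=b_s(x)\,dx.$$
Every layout is $\varepsilon$-IP, because all its rows take values in $\Delta$. We may therefore change the rows separately without checking privacy again. A layout is *sorted* if its posterior is nonincreasing in $x$.

**Lemma 3.1.** *Every $\varepsilon$-IP signal $T$ gives a sorted layout with the same posterior law, in which row $s$ equals $\mathbb E_\mu[v_s\mid Q=c]$ wherever the posterior is $c$.*

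The layout pools signals with equal posteriors and places the pools side by side, with lengths given by $\mu$. Appendix A gives the formal construction.

## 4 Geometric Characterization of Optimal Structures

The argument has three components:

1. Moving yellow mass to the left and white mass to the right can only add information.
2. Such a move turns any row into four intervals, one for each vertex in (2).
3. In an optimal layout of this form, the cuts of different rows are ordered alike.

### 4.1 Comparing layouts

For a layout $X$, let $A(x)=\mathbb P(X\le x,Y=1)$ and $B(x)=\mathbb P(X\le x,Y=0)$. If $X$ is sorted, let $x_c$ be the length of the initial interval $\{Q>c\}$.

**Lemma 4.1.** *Let $X$ be an optimal sorted layout. Let $X'$ be a layout on the same interval with $A'\ge A$ and $B'\le B$ everywhere. Then $Q'=Q$ almost everywhere, $X'$ is optimal, and $A'(x_c)=A(x_c)$ and $B'(x_c)=B(x_c)$ for all $c\in(0,1)$.*

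The proof, in Appendix B, applies (1) to the set $[0,x_c]$.

### 4.2 Rearranging a row

Put $\eta=\lambda-1$. A *three-cut row* has cuts $0\le\beta\le\alpha\le\gamma\le\ell$ and takes the four values (2), in order, on the four resulting intervals. When $\lambda=1$ we always take $\beta=0$ and $\gamma=\ell$. For such a row,
$$\int_0^xa=\min(x,\alpha)+\eta\min(x,\beta),\qquad\int_0^xb=(x-\alpha)_++\eta(x-\gamma)_+.\tag{3}$$
It is a row for $s$ exactly when
$$\alpha+\eta\beta=q_s,\qquad(\ell-\alpha)+\eta(\ell-\gamma)=1-q_s.\tag{4}$$
In a three-cut row $a$ is nonincreasing and $b$ is nondecreasing, so any layout of such rows is sorted.

**Lemma 4.2.** *For every row $(a,b)$ for $s$, there is a three-cut row $(a^*,b^*)$ for $s$ such that $\int_0^xa^*\ge\int_0^xa$ and $\int_0^xb^*\le\int_0^xb$ for all $x$.*

The proof is in Appendix C. It first recolors the row so that yellow comes first, and then pushes the spare width to the two ends.

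### 4.3 Ordering the rows

**Lemma 4.3.** *In an optimal layout of three-cut rows, $q_s\ge q_r$ implies $\beta_s\ge\beta_r$, $\alpha_s\ge\alpha_r$ and $\gamma_s\ge\gamma_r$.*

The proof is in Appendix D. If the cuts of two rows were ordered inconsistently, moving them toward each other would contradict Lemma 4.1.

### 4.4 The characterization and the number of signals

Order the rows from top to bottom by decreasing $q_s$, and the columns from left to right by decreasing $Q$. Break ties arbitrarily. A set of cells is *upper-left* if it is closed under moving up or left. *Lower-right* is defined symmetrically.

**Theorem 4.1** ([1, Lemmas 4.1–4.3 and Theorem 4.1]). *Let $\varepsilon\ge0$ and let $T$ be an optimal $\varepsilon$-IP signal.*

- **(a)** *Every cell is yellow or white.*
- **(b)** *In every non-revealing column, $H_t=e^\varepsilon L_t$ and each cell has width $L_t$ or $H_t$.*
- **(c)** *The yellow cells form an upper-left set. Within the non-revealing columns, the yellow cells of width $H_t$ form an upper-left set, and the white cells of width $H_t$ form a lower-right set.*
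- **(d)** *$T$ is equivalent, in the sense of Definition 2.2, to a structure with at most $3n+1$ signals.*

*Proof.* Let $X$ be the layout of Lemma 3.1. It is optimal because $T$ is. Apply Lemma 4.2 to each row to obtain a layout $X^*$. By Lemma 4.1, $X^*$ is optimal and has the same posterior as $X$ almost everywhere.

The layout $X^*$ has at most $3n$ cuts, so $Q$ takes at most $3n+1$ values. Its level sets are intervals whose endpoints are $0$, $\ell$, or of the form $x_c$. At these endpoints $A^*=A$ and $B^*=B$. The inequalities $A^*\ge A$ and $B^*\le B$ are positively weighted sums of the inequalities of Lemma 4.2, so equality holds row by row. Hence on each level set, every row has the same average in $X^*$ as in $X$.

Take a level set $I$ with value $c\in(0,1)$. At a cut, some $a_s^*$ falls or some $b_s^*$ rises, and none moves the other way. A cut inside $I$ would therefore change the odds $\sum_s p_sa_s^*/\sum_s p_sb_s^*$, which are constant, positive and finite on $I$. So each row of $X^*$ is a single vertex of $\Delta$ on $I$.

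That vertex equals $\mathbb E_\mu[v_s\mid Q=c]$. Since a vertex is an extreme point of $\Delta$, it equals $v_s(t)$ for almost every signal $t$ with posterior $c$. In short, *the non-revealing columns of $T$ are those of $X^*$*. In a revealing column of either structure, all cells have the revealed color.

Parts (a) and (b) now follow from (V). Non-revealing signals with the same $Q$ have the same vectors $v_s$, and hence the same posterior on $S$. So $T$ is equivalent to the signal $Q$, which proves (d).

Finally, in $X^*$, moving left can only move a cell earlier in the list (2). By Lemma 4.3 the same holds for moving up. The three sets in (c) correspond to the first two vertices, the first vertex, and the last vertex of the list. This proves (c). ∎

## 5 Mechanism Design with Binary Secret

This section uses only Section 2. Let $S\in\{s_0,s_1\}$, write $p_j,q_j$ for $p_{s_j},q_{s_j}$, and label the secrets so that $q_0\ge q_1$. Assume $\varepsilon>0$; the case $\varepsilon=0$ is treated after the theorem.

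### 5.1 The candidate structure

Define
$$g_1=q_0-\lambda q_1,\qquad g_2=(1-q_1)-\lambda(1-q_0).$$
These measure how far the reports "$Y=1$" and "$Y=0$" would exceed the privacy limit. Set
$$d_0=\max\{0,\ g_1,\ g_2/\lambda\},\qquad d_1=\max\{0,\ g_1/\lambda,\ g_2\},$$
and let $k_2,k_3$ solve
$$\lambda k_2+k_3=d_0,\qquad k_2+\lambda k_3=d_1.\tag{5}$$
The structure $T^*$ has the following probabilities $\mathbb P(T^*=t_i\mid S=s_j)$. The state is $Y=1$ in the boxed cells and $Y=0$ in the others.
$$\begin{array}{c|cccc}&t_1&t_2&t_3&t_4\\\hline s_0&\boxed{q_0-d_0}&\boxed{\lambda k_2}&\boxed{k_3}&1-q_0\\ s_1&\boxed{q_1}&k_2&\lambda k_3&1-q_1-d_1\end{array}\tag{6}$$
The construction has a *mirror symmetry*. Exchanging $s_0\leftrightarrow s_1$ and $Y\leftrightarrow1-Y$ exchanges $g_1\leftrightarrow g_2$, $d_0\leftrightarrow d_1$ and $k_2\leftrightarrow k_3$, and reverses the columns.

We check that $T^*$ is feasible. Comparing the two maxima term by term gives $d_1\le\lambda d_0$ and $d_0\le\lambda d_1$. Hence
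$$k_2=\frac{\lambda d_0-d_1}{\lambda^2-1}\ge0,\qquad k_3=\frac{\lambda d_1-d_0}{\lambda^2-1}\ge0.$$
By (5), the table has the required prior. Columns $t_2$ and $t_3$ are private by construction. Column $t_1$ is private because
$$q_0-d_0=\min\Big\{q_0,\ \lambda q_1,\ 1-\frac{1-q_1}{\lambda}\Big\}\in[q_1,\lambda q_1].\tag{7}$$
Column $t_4$ is its mirror image.

### 5.2 Mechanism design

#### Step 1: Optimality and uniqueness

**Lemma 5.1.** *Let $T$ be $\varepsilon$-IP and let $E$ be a set of signals. Put $x_j=\mathbb P(T\in E,Y=1\mid s_j)$ and $z_j=\mathbb P(T\in E,Y=0\mid s_j)$. Then*
$$x_0-\lambda z_1\le q_0-d_0.$$

The proof, in Appendix E, applies the privacy constraint to $E$ and to its complement.

**Theorem 5.1** ([1, Theorem 5.1]). *For a binary secret, $T^*$ dominates every $\varepsilon$-IP signal. It therefore maximizes $\mathbb Eu(Q)$ among such signals for every convex $u$. Every optimal $\varepsilon$-IP signal is equivalent to $T^*$ in the sense of Definition 2.2.*

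*Proof.* The posteriors of $t_1,\dots,t_4$ are
$$1,\qquad c_2=\frac{\lambda p_0}{\lambda p_0+p_1},\qquad c_3=\frac{p_0}{p_0+\lambda p_1},\qquad0.$$
So $V_{T^*}$ is affine between consecutive points of $\{0,c_3,c_2,1\}$. For any $\varepsilon$-IP signal $T$, the function $V_T$ is convex and agrees with $V_{T^*}$ at $0$ and $1$. It thus suffices to prove $V_T\le V_{T^*}$ at $c_2$ and $c_3$.

Take $E=\{Q>c_2\}$ in (1). Using $c_2p_1=(1-c_2)\lambda p_0$, then Lemma 5.1 and $x_1\le q_1$, we get
$$\begin{aligned}V_T(c_2)&=(1-c_2)(p_0x_0+p_1x_1)-c_2(p_0z_0+p_1z_1)\\&\le(1-c_2)\big[p_0(x_0-\lambda z_1)+p_1x_1\big]\\&\le(1-c_2)\big[p_0(q_0-d_0)+p_1q_1\big]=V_{T^*}(c_2).\end{aligned}$$
The mirror image of this inequality is $\mathbb E(c_3-Q)_+\le\mathbb E(c_3-Q^*)_+$. Adding $\mathbb P(Y=1)-c_3$ to both sides gives $V_T(c_3)\le V_{T^*}(c_3)$. Hence $T^*\succeq T$.

If $T$ is optimal, then also $T\succeq T^*$, so $Q$ and $Q^*$ have the same law. Take $E=\{Q=1\}$. Then $z_1=0$, so $x_0\le q_0-d_0$ and $x_1\le q_1$. Both bounds are tight, because
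$$p_0x_0+p_1x_1=\mathbb P(Q=1)=\mathbb P(Q^*=1)=p_0(q_0-d_0)+p_1q_1.$$
Thus the signals with $Q=1$ merge into column $t_1$. By symmetry, those with $Q=0$ merge into $t_4$.

These two columns exhaust the events $\{S=s_1,Y=1\}$ and $\{S=s_0,Y=0\}$. On every remaining signal, $Y=1$ exactly when $S=s_0$, so $Q$ determines the posterior on $(S,Y)$. Since $Q$ has the law of $Q^*$, the remaining signals merge into $t_2$ and $t_3$. ∎

At $\varepsilon=0$ the two equations (5) coincide, and $t_2,t_3$ have the same posteriors. The proof holds unchanged for any nonnegative solution of (5), and recovers the binary-secret structure of [2].

#### Step 2: The explicit mechanism

The mechanism $\mathbb P(T^*\mid S,Y)$ is read off from (6). Given $(s_j,Y=1)$, choose a boxed cell of row $s_j$ with probability proportional to its entry. Given $(s_j,Y=0)$, do the same with the unboxed cells.

It remains to match (6) with the four cases listed in [1]. Their conditions $R_1>e^\varepsilon$ and $R_2>e^\varepsilon$ are $g_1>0$ and $g_2>0$. Their entries $l_2^{(1)}$ and $l_3^{(1)}$ are $k_2$ and $\lambda k_3$. Their thresholds on $q_1$ and $q_0$ come from the identities
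$$\lambda g_1-g_2=(\lambda^2-1)\Big(\frac1{1+\lambda}-q_1\Big),\qquad\lambda g_2-g_1=(\lambda^2-1)\Big(q_0-\frac\lambda{1+\lambda}\Big).$$
Evaluating the maxima that define $d_0$ and $d_1$ gives their table:

| Case | $(d_0,d_1)$ | $l_2^{(1)}$ | $l_3^{(1)}$ |
|---|---|---|---|
| $g_1,g_2\le0$ | $(0,0)$ | $0$ | $0$ |
| $g_1\le0<g_2$, or $g_1,g_2>0$ and $q_1\ge\frac1{1+\lambda}$ | $(g_2/\lambda,\ g_2)$ | $0$ | $1-q_1-\lambda(1-q_0)$ |
| $g_2\le0<g_1$, or $g_1,g_2>0$ and $q_0\le\frac\lambda{1+\lambda}$ | $(g_1,\ g_1/\lambda)$ | $q_0/\lambda-q_1$ | $0$ |
| $g_1,g_2>0$, $q_1<\frac1{1+\lambda}$, $q_0>\frac\lambda{1+\lambda}$ | $(g_1,\ g_2)$ | $\frac1{1+\lambda}-q_1$ | $\lambda q_0-\frac{\lambda^2}{1+\lambda}$ |

## 6 Conclusion

Both theorems of [1] follow from the threshold inequality (1). For a general finite secret, fixing a common base measure separates the privacy constraint by rows, and each row rearranges into four intervals. For a binary secret, the candidate has at most two interior posteriors, and one inequality together with its mirror image certifies it. Both arguments use the linear order on posteriors of a binary state, and we leave larger state spaces open.

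## Appendix

### A Proof of Lemma 3.1

Let $\ell$ be the total mass of $\mu$, and let $U$ be uniform on $[0,1]$ and independent of $(S,Y,T)$. When $T$ has posterior $c$, output
$$X=\mu(Q>c)+U\,\mu(Q=c).$$
This is the standard distributional transform [12]. It sends $\mu\otimes\mathrm{Unif}[0,1]$ to Lebesgue measure on $[0,\ell]$, and $Q$ is almost surely a nonincreasing function of $X$.

Since $X$ is a garbling of $T$ that determines $Q$, its posterior is $Q$. Since $X$ depends on $T$ only through $Q$, its pair of densities in row $s$ is $\mathbb E_\mu[v_s\mid Q]$. This pair lies in $\Delta$ because $\Delta$ is convex. ∎

### B Proof of Lemma 4.1

For $c\in(0,1)$, apply (1) to $X'$ and to $X$ with $E=[0,x_c]$:
$$V_{X'}(c)\ \ge\ (1-c)A'(x_c)-cB'(x_c)\ \ge\ (1-c)A(x_c)-cB(x_c)=V_X(c).$$
So $X'\succeq X$. As $X$ is optimal, $V_{X'}=V_X$. Hence $X'$ is optimal and both inequalities are equalities.

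The second equality gives $A'(x_c)=A(x_c)$ and $B'(x_c)=B(x_c)$. The first gives $\{Q'>c\}\subseteq\{Q>c\}\subseteq\{Q'\ge c\}$ up to null sets. Taking all rational $c\in(0,1)$ shows that $Q'=Q$ almost everywhere. ∎

### C Proof of Lemma 4.2

Choose $\alpha$ with $\int_0^\alpha(a+b)=q_s$. Since $1\le a+b\le\lambda$,
$$\alpha\le q_s\le\lambda\alpha,\qquad\ell-\alpha\le1-q_s\le\lambda(\ell-\alpha).$$
So (4) has solutions $\beta\in[0,\alpha]$ and $\gamma\in[\alpha,\ell]$. By (3), the resulting three-cut row satisfies
$$\int_0^xa^*=\min\{\lambda x,\ q_s-(\alpha-x)_+\}.$$
For the original row, $\int_0^xa$ is at most $\lambda x$ and at most $q_s$. For $x\le\alpha$ we also have
$$\int_0^xa\le\int_0^x(a+b)=q_s-\int_x^\alpha(a+b)\le q_s-(\alpha-x).$$
Hence $\int_0^xa\le\int_0^xa^*$.

The same argument from the right end, with the colors exchanged, gives $\int_x^\ell b\le\int_x^\ell b^*$. Since $b$ and $b^*$ have the same total, this is the second claim. ∎

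### D Proof of Lemma 4.3

If $\lambda=1$, then $\alpha_s=q_s$ and the claim is immediate. Let $\lambda>1$. Adding the two equations (4) shows that $\gamma_s-\beta_s$ does not depend on $s$. Also $q_s=\alpha_s+\eta\beta_s$. It therefore suffices to show that no two rows $s,r$ have $\beta_r<\beta_s$ and $\alpha_s<\alpha_r$.

Suppose two rows do. Then
$$\beta_r<\beta_s\le\alpha_s<\alpha_r\le\gamma_r<\gamma_s.$$
Add $\frac{\delta}{p_s}(-1,\eta,-1)$ to $(\beta_s,\alpha_s,\gamma_s)$, and subtract $\frac{\delta}{p_r}(-1,\eta,-1)$ from $(\beta_r,\alpha_r,\gamma_r)$. This preserves (4). For small $\delta>0$, each of the three pairs of cuts moves inward within its own gap, without crossing, and keeps its $p$-weighted mean. The result is thus a layout $X'$ of three-cut rows.

By (3), $A(x)$ is a $p$-weighted sum of concave functions of the cuts, and $B(x)$ is a $p$-weighted sum of convex ones. Hence $A'\ge A$ and $B'\le B$, and Lemma 4.1 gives $Q'=Q$ almost everywhere.

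But on the interval $(\alpha_s,\alpha_s')$, row $s$ has turned from narrow white to narrow yellow, and no other row has changed. So $Q'>Q$ there, a contradiction. ∎

### E Proof of Lemma 5.1

We have $\mathbb P(T\in E\mid s_1)\le q_1+z_1$. A trivial bound, privacy for $E$, and privacy for the complement of $E$ give, respectively,
$$x_0\le q_0,\qquad x_0\le\lambda(q_1+z_1),\qquad x_0\le1-\frac{1-q_1-z_1}{\lambda}.$$
In each bound the coefficient of $z_1$ is at most $\lambda$. So $x_0-\lambda z_1$ is at most each of the three terms in the minimum (7), which equals $q_0-d_0$. ∎
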